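# CONVEXIFIED STABILIZED SQP WITHOUT STRICT COMPLEMENTARITY: A CLASSIFICATION OF CRITICAL CONES AND A RANK-ONE CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-derivative stabilized sequential quadratic programming (SQP) methods often modify the Hessian to obtain a convex subproblem. Near a solution, the method of Gill, Kungurtsev and Robinson replaces this subproblem by an equality-constrained one in order to converge superlinearly. This paper asks whether a better convexification would make the replacement unnecessary. The analysis is local and assumes Lipschitz continuous second derivatives and the second-order sufficient condition, with no constraint qualification or strict complementarity. For convexifications that are continuous at the solution, the answer depends on the shape of the critical cone. If the cone has at most four facets, or has dimension at most three modulo its lineality space, then some constant modification of the Hessian gives three-step superlinear convergence. For every other polyhedral cone, there are problems on which the best worst-case linear convergence factor is arbitrarily close to one. In particular, four weakly active bounds never cause an obstruction, but five can. The proof determines all the polyhedral cones on which an analogue of Diananda's theorem on copositive forms holds. The obstruction is removed by an explicit, discontinuous, rank-one correction of a diagonal convexification. The corrected method solves one strictly convex subproblem per iteration, and converges Q-quadratically when the regularization parameter is the optimality residual. Its unit step satisfies the Armijo condition for the primal-dual augmented Lagrangian.

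**Key words.** Nonlinear programming, stabilized SQP, convexification, weakly active constraints, copositive matrices, superlinear convergence.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55, 15B48

## 1. Introduction

The subject of this paper is the local behavior of SQP methods with convex subproblems for

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Let $g$, $J$ and $H$ denote the gradient of $f$, the Jacobian of $c$, and the Hessian of $f-c^Ty$ with respect to $x$. Given a primal-dual iterate $(x_k,y_k)$, a convexified stabilized SQP method solves the quadratic program (QP)

$$\begin{array}{ll}\underset{x,y}{\text{minimize}} & g(x_k)^T(x-x_k)+\tfrac12(x-x_k)^T\widehat H_k(x-x_k)+\tfrac12\mu_k\|y\|^2\\ \text{subject to} & c(x_k)+J(x_k)(x-x_k)+\mu_k(y-y_k)=0,\qquad x\ge0.\end{array}\tag{1.1}$$

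Here $\mu_k=r_k^\gamma$, where $r_k$ is the norm of the optimality residual and $0<\gamma\le1$. The matrix $\widehat H_k$ is a modification of $H(x_k,y_k)$ that makes the objective strictly convex on the feasible set. Procedures for defining $\widehat H_k$ are given by Gill and Robinson [9] and Gill and Wong [10].

The local theory of stabilized SQP was developed for the unmodified Hessian (see Wright [18] and Hager [11]). Fernández and Solodov [7] show that the second-order sufficient condition alone implies superlinear convergence, and Wu, Wang and Hu [20] add a multiplier correction that makes the primal sequence Q-quadratic. Under this condition the subproblem may be nonconvex arbitrarily near the solution, and these results apply to a suitably chosen stationary point of it.

Gill, Kungurtsev and Robinson [8] avoid nonconvex subproblems by using two kinds of step. A convexified QP provides a "global descent direction." Fast convergence comes from a "local descent direction," which fixes the variables estimated to be active and relaxes the sign condition on their multipliers. (Wright [19] also uses an equality-constrained local phase.) This design raises the following question.

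*Is the second kind of step needed, or can the convexification be chosen so that the convex subproblem is itself superlinearly convergent?*

The main results, all under the second-order sufficient condition, are as follows.

- For a convexification that is continuous at the solution, the worst-case local convergence factor is determined exactly (Theorem 3.1). If such a convexification adds a positive-semidefinite matrix to $H$, the factor is positive unless $H$ is positive definite on the span of the critical cone.

- The critical cones for which a continuous superlinear convexification always exists are classified (Theorems 4.1 and 4.2). They are the cones with at most four facets, and the cones of dimension at most three modulo the lineality space. On every other cone, the best attainable factor can be arbitrarily close to one.

- A discontinuous rank-one correction of a diagonal shift gives local convergence with Q-order $1+\gamma$ for every critical cone, and the unit step passes the line-search test of [8] (Theorems 5.1 and 5.2). In contrast to [8], the value $\gamma=1$ is allowed, and the multiplier may lie on the relative boundary of the multiplier set.

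The closest negative result is that of Diehl, Jarre and Vogelbusch [5], who show that convex subproblems can destroy superlinear convergence for conic constraints. Their example depends on the curvature of the cone, whereas all cones here are polyhedral. For regular, strictly complementary solutions, the linear factor associated with an approximate Hessian is a known generalized eigenvalue (see, e.g., Messerer, Baumgärtner and Diehl [15]). Theorem 3.1 replaces it by a cone-constrained singular value of the type studied by Seeger and Sossa [17]. For orthants, Theorem 4.1 reduces to the theorem of Diananda [4] and the counterexample of Horn (see Hall and Newman [12]).

Section 2 defines the method and analyzes a single step. Sections 3 and 4 treat continuous convexifications, and Section 5 gives the rank-one correction. Two auxiliary results on copositive forms appear in the Appendix.

### 1.1. Notation and terminology

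The two-norm is written $\|\cdot\|$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The $i$th coordinate vector is $e_i$, and $[u]_{\mathcal S}$ is the subvector of $u$ with indices in $\mathcal S$. Primal-dual pairs are written $v=(x,y)$, with

$$z(x,y)=g(x)-J(x)^Ty,\qquad r(x,y)=\big\|\big(c(x),\min(x,z(x,y))\big)\big\|.$$

A pair $v^*=(x^*,y^*)$ with $r(v^*)=0$ is fixed throughout, and $g_*$, $J_*$, $H_*$, $z_*$ denote values at $v^*$. The active set is $\mathcal A=\{i:x_i^*=0\}$, and its complement in $\{1,\dots,n\}$ is $\mathcal F$. The strongly and weakly active sets are $\mathcal A_+=\{i:[z_*]_i>0\}$ and $\mathcal A_0=\mathcal A\setminus\mathcal A_+$. The multiplier set and the critical cone are

$$\begin{aligned}\mathcal Y&=\{y:[g_*-J_*^Ty]_{\mathcal F}=0,\ [g_*-J_*^Ty]_{\mathcal A}\ge0\},\\ \mathcal C&=\{u:J_*u=0,\ [u]_{\mathcal A_+}=0,\ [u]_{\mathcal A_0}\ge0\}.\end{aligned}$$

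The primal error is $s=x-x^*$, and $\delta=\|s\|+\operatorname{dist}(y,\mathcal Y)$. A suffix $k$ indicates evaluation at $v_k$.

## 2. The Convexified Stabilized SQP Method

**Assumption 2.1.** *The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$, and $u^TH_*u>0$ for all nonzero $u\in\mathcal C$.*

This assumption is in force in Sections 2, 3 and 5. Two standard estimates are used. First, Assumption 2.1 implies that near $v^*$,

$$\delta/\kappa_0\le r\le\kappa_0\delta\quad\text{for some constant }\kappa_0\tag{2.1}$$

(see Izmailov and Solodov [14], with $z(x,y)$ as the multiplier for the bounds). The second is *Hoffman's bound* [13]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation at that point. The constant depends only on the coefficient matrix.

**Definition 2.1.** *A* convexification *assigns a symmetric matrix $\widehat H(v)$ to each $v$ near $v^*$ with $x\ge0$ and $r(v)>0$, in such a way that, for some constant $\beta>0$,*

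$$\|\widehat H\|\le\beta\quad\text{and}\quad \widehat H+\frac1\mu J^TJ\succeq\frac1\beta I,\qquad\text{where }\mu=r^\gamma.\tag{2.2}$$

*The* modification *is $E=\widehat H-H$. The convexification is* continuous *if $\widehat H(v)$ has a limit $\widehat H_*$ as $v\to v^*$, in which case $E_*=\widehat H_*-H_*$.*

Condition (2.2) is the requirement placed on the convexified Hessian in [8, Assumption 3.1]. The method starts with $x_0\ge0$ and takes $v_{k+1}$ to be the unique solution of (1.1) with $\widehat H_k=\widehat H(v_k)$. If $r_k=0$, the sequence is continued as a constant. The successor $v^+=(x^+,y^+)$ of $v$ is characterized by

$$\begin{gathered}z^+=g+\widehat H(x^+-x)-J^Ty^+,\qquad \min(x^+,z^+)=0,\\ c+J(x^+-x)+\mu(y^+-y)=0.\end{gathered}\tag{2.3}$$

The first lemma shows that the step is governed by a QP on the critical cone, even though $E$ need not be small and the multipliers need not be unique.

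**Lemma 2.1.** *For any convexification and all $v$ in its domain sufficiently near $v^*$, it holds that $w^T\widehat Hw\ge\|w\|^2/(2\beta)$ for $w\in\operatorname{null}(J_*)$. Let*

$$u=\operatorname*{argmin}_{w\in\mathcal C}\ \tfrac12w^T\widehat Hw-w^TEs.\tag{2.4}$$

*Then, with $\delta^+=\delta(v^+)$:*

(i) $\|v^+-v\|=O(\delta)$;

(ii) $x^+-x^*=u+O(\delta^{1+\gamma})$;

(iii) $\delta^+=O(\|s\|+\delta^{1+\gamma})$; *and*

(iv) *if $u=0$, $Es\ge0$ and $[Es]_{\mathcal F}=0$, then $\delta^+=O(\delta^{1+\gamma})$.*

**Proof.** By (2.1), $\mu$ has exact order $\delta^\gamma$, so that $\delta=O(\mu)$. Also, $J-J_*=O(\delta)$. If $J_*w=0$, then $\|Jw\|^2/\mu=O(\delta)\|w\|^2$, and the first assertion follows from (2.2). Splitting an arbitrary $w$ into its components in $\operatorname{null}(J_*)$ and $\operatorname{range}(J_*^T)$ then gives positive constants $\lambda$ and $\tau$ such that, near $v^*$,

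$$w^T\widehat Hw\ge\lambda\|w\|^2-\tau\|Jw\|^2\quad\text{for all }w.\tag{2.5}$$

The next step is to construct an approximate solution of (2.3). As $u^T\widehat Hu=u^TEs$, it holds that $u=O(\|s\|)$. The optimality conditions for (2.4) are

$$\widehat Hu-Es=J_*^T\eta+\zeta,\qquad[\zeta]_{\mathcal F}=0,\quad[\zeta]_{\mathcal A_0}\ge0,\quad \zeta_i=0\ \text{ if }u_i\ne0.$$

Only finitely many coefficient matrices occur in this system for $(\eta,\zeta)$. Hoffman's bound at the origin therefore provides a solution with $(\eta,\zeta)=O(\|s\|)$.

Let $\bar y$ be the projection of $y$ onto $\mathcal Y$, and let $\bar z=g_*-J_*^T\bar y$. Then

$$\bar z^Tw=g_*^Tw=z_*^Tw=0\quad\text{for all }w\in\mathcal C.\tag{2.6}$$

Define $(\tilde x,\tilde y,\tilde z)=(x^*+u,\ \bar y+\eta,\ \bar z+\zeta)$. The components of $[x^*]_{\mathcal F}$ and $[\bar z]_{\mathcal A_+}$ are bounded away from zero, so $\tilde x\ge0$ and $\tilde z\ge0$ near $v^*$. Moreover, $\tilde x^T\tilde z=0$ by (2.6). The expansions $g-J^T\bar y=\bar z+Hs+O(\delta^2)$ and $c=Js+O(\delta^2)$ give

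$$\tilde z=g+\widehat H(\tilde x-x)-J^T\tilde y+O(\delta^2),\qquad c+J(\tilde x-x)+\mu(\tilde y-y)=O(\mu\delta).$$

It follows that $(\Delta x,\Delta y,\Delta z)=(x^+-\tilde x,\ y^+-\tilde y,\ z^+-\tilde z)$ satisfies

$$\Delta z=\widehat H\Delta x-J^T\Delta y+O(\delta^2),\quad J\Delta x+\mu\Delta y=O(\mu\delta),\quad \Delta x_i\Delta z_i\le0\ \text{ for all }i.\tag{2.7}$$

Multiply the first relation by $\Delta x^T$, and use the other two together with (2.5). Once $4\tau\mu\le1$, this yields

$$\lambda\|\Delta x\|^2+\tfrac12\mu\|\Delta y\|^2\le O(\delta^2)\|\Delta x\|+O(\mu\delta)\|\Delta y\|+O(\mu^2\delta^2).$$

Hence $\|\Delta x\|^2+\mu\|\Delta y\|^2=O(\mu\delta^2)$. Both $\Delta x$ and $\Delta y$ are $O(\delta)$, which proves (i). It also follows that (2.7) holds with $J_*$ in place of $J$, and that $J_*\Delta x=O(\mu\delta)$.

Consider the cone of vectors $w\in\operatorname{null}(J_*)$ for which $w_i$ is nonnegative, zero or nonpositive according as $\Delta x_i$ is positive, zero or negative. By Hoffman's bound, it contains a vector $w=\Delta x+O(\mu\delta)$. The sign conditions imply that $w^T\Delta z\le0$, so that $w^T\widehat H\Delta x\le O(\delta^2)\|w\|$. Thus $w^T\widehat Hw\le O(\mu\delta)\|w\|$, and both $w$ and $\Delta x$ are $O(\mu\delta)$. This proves (ii).

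Finally,

$$g_*-J_*^Ty^+=\bar z-J_*^T\eta-J_*^T\Delta y=z^++Es-\widehat Hu+O(\mu\delta).$$

Here $z^+\ge0$, and $[z^+]_{\mathcal F}=0$ because $[x^+]_{\mathcal F}>0$. Parts (iii) and (iv) follow from (ii) and Hoffman's bound for $\mathcal Y$. ∎

Part (i) implies that any fixed number of successors of a point near $v^*$ are also near $v^*$, and that their errors are $O(\delta)$.

**Lemma 2.2.** *Suppose that there are $j\ge1$ and $\vartheta\in(0,1)$ such that $\delta_{k+j}\le\vartheta\delta_k$ whenever $v_k$ is sufficiently near $v^*$. Given a neighborhood $\mathcal V$ of $v^*$, every sequence started sufficiently near $v^*$ remains in $\mathcal V$ and converges to some $v_\infty\in\{x^*\}\times\mathcal Y$. Moreover, $\delta_k=O(\vartheta^{k/j}\delta_0)$ and $\|v_k-v_\infty\|=O(\delta_k)$.*

**Proof.** By Lemma 2.1(i), the $j$ steps following $v_k$ have total length $O(\delta_k)$. While the iterates are near $v^*$, these bounds decrease geometrically, so the length of the entire path after $v_k$ is $O(\delta_k)$. The case $k=0$ shows, by induction, that the iterates remain near $v^*$. The other assertions follow. ∎

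## 3. Local Convergence with a Continuous Convexification

**Definition 3.1.** *Consider the numbers $\theta\in(0,1)$ with the following property: for each neighborhood $\mathcal V$ of $v^*$, every sequence started sufficiently near $v^*$ remains in $\mathcal V$ and satisfies $\|x_k-x^*\|=O(\theta^k)$. The* local factor *of a convexification is the infimum of these numbers, or one if there are none.*

For a continuous convexification, (2.5) implies that $G=\widehat H_*+\tau J_*^TJ_*$ is positive definite. Write $|w|=(w^TGw)^{1/2}$ and define

$$\rho=\max\{u^TE_*w:\ u,w\in\mathcal C,\ |u|\le1,\ |w|\le1\}.\tag{3.1}$$

This number is nonnegative and does not depend on $\tau$.

**Theorem 3.1.** *The local factor of a continuous convexification is $\min(\rho,1)$. More precisely:*

(i) *If $\rho<\theta<1$, then the conclusions of Lemma 2.2 hold with $\delta_k=O(\theta^k\delta_0)$.*

(ii) *If $0<\theta<\rho$, then there are a neighborhood $\mathcal V$ of $v^*$ and a nonempty open cone $\mathcal U\subset\mathbb R^{n+m}$ such that every $v_0\in(v^*+\mathcal U)\cap\mathcal V$ has $x_0>0$ and gives*

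$$|x_{k+1}-x^*|\ge\theta\,|x_k-x^*|>0\quad\text{as long as }v_0,\dots,v_k\in\mathcal V.$$

**Proof.** Let $Ts$ be the solution of (2.4) with $(\widehat H_*,E_*)$ in place of $(\widehat H,E)$. It is the projection of $G^{-1}E_*s$ onto $\mathcal C$ in the norm $|\cdot|$. The map $T$ is therefore Lipschitz continuous, positively homogeneous, and piecewise linear with finitely many pieces. In addition,

$$|Ts|^2=(Ts)^TE_*s,\qquad w^TE_*s\le w^TG\,Ts\ \text{ for all }w\in\mathcal C.\tag{3.2}$$

It follows that $\rho=\max\{|Ts|:s\in\mathcal C,\ |s|\le1\}$.

Adding the variational inequalities that define $u$ and $Ts$ gives

$$|u-Ts|^2\le\big((\widehat H-\widehat H_*)u-(E-E_*)s\big)^T(Ts-u).$$

Thus $u-Ts=o(\|s\|)$ as $v\to v^*$. By Lemma 2.1, there is a constant $\kappa$ such that, for each $\xi>0$ and all $v_k$ in a neighborhood that depends on $\xi$,

$$|s_{k+1}-Ts_k|\le\xi\delta_k,\qquad\delta_{k+1}\le\kappa|s_k|+\xi\delta_k.\tag{3.3}$$

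For part (i), fix $j\ge3$. Then $s_{k+j-1}=T^{j-1}s_k+o(\delta_k)$ as $v_k\to v^*$, and $|T^{j-1}s_k|\le\rho^{j-2}|Ts_k|$. Hence $\delta_{k+j}\le(\kappa'\rho^{j-2}+o(1))\delta_k$, with $\kappa'$ independent of $j$. If $j$ is so large that $\kappa'\rho^{j-2}<\theta^j$, then Lemma 2.2 applies with $\vartheta=\theta^j$.

Part (ii) uses a conic version of the monotonicity of the symmetric power method. For $s\in\mathcal C$, (3.2) and the symmetry of $E_*$ give

$$|Ts|^2=s^TE_*Ts\le s^TG\,T^2s\le|s|\,|T^2s|.$$

If $Ts\ne0$, then $|T^2s|/|Ts|\ge|Ts|/|s|$. If these ratios have a common value $t$, then equality holds in the Cauchy–Schwarz inequality and $T^2s=t^2s$. This is possible for only finitely many $t$, because $t^2$ must be an eigenvalue of a linear piece of $T^2$.

Choose $t\in(\theta,\rho)$ outside this finite set, choose $t'\in(\theta,t)$, and define

$$W=\{s\in\mathcal C\setminus\{0\}:|Ts|\ge t|s|\},\qquad \Omega=\{s\in\mathbb R^n:|Ts|>t'|s|,\ |T^2s|>t|Ts|\}.$$

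Then $W$ is nonempty, $\Omega$ is an open cone, and $T(\Omega)\subseteq W\subseteq\Omega$. The unit vectors in $W$ form a compact set. Hence there is an $\alpha>0$, with $(1-\alpha)t'\ge\theta$, such that $s\in\Omega$ whenever $|s-w|\le\alpha|w|$ for some $w\in W$.

Take $L\ge(\kappa+1)/\theta$ so large that $\|s\|<L|s|$ for all $s\ne0$. Let $\mathcal V$ be a neighborhood on which $[x]_{\mathcal F}>0$, and on which (2.1) and (3.3) hold with $\xi L\le\min(1,\alpha t')$. Suppose that $v_k\in\mathcal V$ and

$$s_k\in\Omega,\qquad\delta_k\le L|s_k|.\tag{3.4}$$

Then $Ts_k\in W$ and $|s_{k+1}-Ts_k|\le\alpha|Ts_k|$. It follows that $s_{k+1}\in\Omega$, that $|s_{k+1}|\ge\theta|s_k|$, and that $\delta_{k+1}\le(\kappa+1)|s_k|\le L|s_{k+1}|$. Thus (3.4) holds at the next iterate. It holds initially if $v_0-v^*$ lies in the nonempty open cone

$$\mathcal U=\{(s,\eta):s\in\Omega,\ [s]_{\mathcal A}>0,\ \|s\|+\|\eta\|<L|s|\}.$$

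This proves (ii). Together, (i) and (ii) give the value of the local factor. ∎

**Corollary 3.1.** *A continuous convexification with local factor zero exists if and only if there is a positive-definite matrix $P$ such that*

$$u^T(H_*-P)w\ge0\quad\text{for all }u,w\in\mathcal C.\tag{3.5}$$

*In this case, the constant modification $E=P-H_*$ gives local convergence with $\delta_{k+3}=O(\delta_k^{1+\gamma})$. A continuous convexification with $E_*\succeq0$ has a positive local factor unless $H_*$ is positive definite on $\operatorname{span}\mathcal C$.*

**Proof.** If $\rho=0$, then (3.5) holds with $P=G$. Conversely, if (3.5) holds, then $\widehat H=H+P-H_*$ is a continuous convexification with $\rho=0$. Let $u_k$ be the vector (2.4) at $v_k$. By (3.5) and Lemma 2.1(ii),

$$u_{k+1}^T\widehat H_{k+1}u_{k+1}=u_{k+1}^TEs_{k+1}\le u_{k+1}^TE(s_{k+1}-u_k)=O(\delta_k^{1+\gamma})\|u_{k+1}\|.$$

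Thus $u_{k+1}=O(\delta_k^{1+\gamma})$. Parts (ii) and (iii) of Lemma 2.1 give the same bound for $s_{k+2}$, and then for $\delta_{k+3}$.

If $E_*\succeq0$ and $\rho=0$, then $u^TE_*u=0$, and hence $E_*u=0$, for all $u\in\mathcal C$. In this case $H_*$ and $G$ define the same form on $\operatorname{span}\mathcal C$. ∎

## 4. Classification of the Critical Cones

It remains to decide for which cones Assumption 2.1 implies (3.5).

### 4.1. Diananda cones

Let $K$ be a polyhedral cone. A *form* is a symmetric bilinear form $h$ on $\operatorname{span}K$, with $h(u)=h(u,u)$, and it *vanishes* at $u$ if $h(u)=0$. A form is *copositive* if $h(u)\ge0$ on $K$, and *strictly copositive* if $h(u)>0$ on $K\setminus\{0\}$. Let $\mathcal P$ be the cone of positive-semidefinite forms, and let

$$\mathcal N(K)=\{h:h(u,w)\ge0\text{ for all }u,w\in K\}.$$

These inequalities need only be checked on generators of $K$, so $\mathcal N(K)$ is polyhedral and hence finitely generated.

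**Definition 4.1.** *The cone $K$ is a* Diananda cone *if every copositive form lies in $\mathcal P+\mathcal N(K)$.*

Diananda's theorem [4] states that $\mathbb R^d_+$ has this property for $d\le4$. For other polyhedral cones, the usual relaxations of copositivity combine $\mathcal P$ with products of pairs of facet inequalities (see Anstreicher and Burer [1], and Nishijima and Nakata [16]). The cone $\mathcal N(K)$ can be larger than the cone generated by those products, so counterexamples for the usual relaxations do not settle the present question. For example, $\mathcal N(K)$ contains the form of the circle through the vertices of a regular pentagon, whereas each product vanishes at no more than four vertices.

**Theorem 4.1.** *A polyhedral cone $K$ is a Diananda cone if and only if*

$$\dim K-\dim(K\cap-K)\le3,\quad\text{or}\quad K\text{ has at most four facets}.\tag{4.1}$$

The proof of necessity has three steps.

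(a) Sections of Diananda cones are Diananda cones, which reduces the problem to cones over three-dimensional polytopes.

(b) For such a cone, the Diananda property forces certain sets of five edges to lie on a quadric surface.

(c) Every three-dimensional polytope other than a tetrahedron violates this condition.

The next lemma is step (b). In it, $Q$ is a three-dimensional polytope in an affine hyperplane of $\mathbb R^4$ that misses the origin.

**Lemma 4.1.** *Suppose that the cone $K$ over $Q$ is a Diananda cone. Let a plane that contains no vertex of $Q$ cut $Q$ in a polygon with at least five vertices. Let $\Gamma_1,\dots,\Gamma_4$ be the edges of $Q$ through four consecutive vertices of the polygon. Then there are a fifth edge $\Gamma_5$ cut by the plane, and a form of rank at least three that vanishes on the lines containing $\Gamma_1,\dots,\Gamma_5$.*

**Proof.** Let $w_1,\dots,w_p$ be the vertices of the polygon in cyclic order, with $w_i\in\Gamma_i$ for $i\le4$, and let $S$ be their linear span. Let $\ell_{ij}$ be a nonzero linear function on $S$ that is zero at $w_i$ and $w_j$. Choose signs so that $\ell_{12}$, $\ell_{23}$ and $\ell_{34}$ are nonnegative on the polygon, and $\ell_{14}$ is positive at $w_5,\dots,w_p$. Then $\ell_{14}$ is negative at $w_2$ and $w_3$. Define

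$$\varphi=\ell_{12}\ell_{34}-t\,\ell_{23}\ell_{14},\qquad t=\min_{j\ge5}\frac{\ell_{12}(w_j)\ell_{34}(w_j)}{\ell_{23}(w_j)\ell_{14}(w_j)}>0.$$

This form is nonnegative at every vertex. It vanishes at $w_1,\dots,w_4$ and at some $w_j$ with $j\ge5$.

It is shown first that $\varphi$ is copositive on $K\cap S$. Substitution shows that $\varphi$ is positive at $w_1+w_2$, $w_2+w_3$ and $w_1+w_3$. In the basis $w_1,w_2,w_3$, its matrix therefore has zero diagonal and positive off-diagonal elements. The trace is zero and the determinant is positive, so there are one positive and two negative eigenvalues.

Consequently, $\{\varphi\ge0\}$ is the union of two opposite convex cones. The linear function $\varphi(w_2,\cdot)$ is nonnegative on the one containing $w_2$ and nonpositive on the other. For $i\ne2$, the coordinates of $w_i$ along $w_1$ and $w_3$ are nonnegative and not both zero, which gives $\varphi(w_2,w_i)>0$. All the vertices thus lie in the same convex cone, and $\varphi$ is copositive.

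Let $h_1,\dots,h_N$ generate $\mathcal N(K)$. By Result A.2, $\varphi$ is the sum of a positive-semidefinite form and a nonnegative combination of the restrictions $h_i|_S$. Every term of this sum vanishes at $w_1,\dots,w_4,w_j$. These vectors span $S$, so the semidefinite term is zero. Hence some nonzero $h_i|_S$ vanishes at all five points. No three of the points are collinear, and the zeros of a nonzero singular ternary form lie on at most two projective lines. Thus $h_i|_S$ is nonsingular, and $h_i$ has rank at least three.

Now translate the plane slightly, parallel to itself. It cuts the same edges, at different points. There are only finitely many choices for $h_i$ and the fifth edge, so one choice occurs for infinitely many planes. This $h_i$ vanishes at infinitely many points of each of the five edges, and hence on the lines containing them. ∎

**Proof of Theorem 4.1.** Let $\Lambda=K\cap-K$.

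*Sufficiency.* By Result A.1, it is enough to decompose nonsingular strictly copositive forms $h$. Such a form is positive definite on $\Lambda$. If $V'$ is the $h$-orthogonal complement of $\Lambda$, then $K=\Lambda\oplus(K\cap V')$ and $h=h|_\Lambda\oplus h|_{V'}$. It follows that $K$ is a Diananda cone if the pointed cone $K/\Lambda$ is one.

A pointed cone of dimension at most two, or of dimension four with four facets, is linearly isomorphic to an orthant, and Diananda's theorem applies. The only other case in (4.1) is a pointed cone $K$ of dimension three.

If $h$ has three positive eigenvalues, then $h\in\mathcal P$. If it has one, then the connected set $K\setminus\{0\}$ lies in one component of $\{h>0\}$. The reverse Cauchy–Schwarz inequality then gives $h\in\mathcal N(K)$.

If $h$ has two positive eigenvalues, then $\{h\le0\}=Z\cup-Z$, where $Z$ is a convex cone with a compact base. Both $Z$ and $-Z$ meet $K$ only at zero. Separation gives linear functions $\ell_1$ and $\ell_2$ that are nonnegative on $K$, with $\ell_1<0$ on $Z\setminus\{0\}$ and $\ell_2<0$ on $-Z\setminus\{0\}$. Then $h$ is copositive on $K'=\{\ell_1\ge0,\ \ell_2\ge0\}\supseteq K$. This cone has dimension at most two modulo its lineality space, so

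$$h\in\mathcal P+\mathcal N(K')\subseteq\mathcal P+\mathcal N(K).$$

*Necessity.* Suppose that a Diananda cone violates (4.1). By Result A.2, its section by a complement of $\Lambda$ is a Diananda cone. It may therefore be assumed that $K$ is the cone over a polytope $Q$ of dimension at least three with at least five facets.

If $\dim Q\ge4$, pass to a four-dimensional face. Cut this face by a hyperplane that strictly separates the endpoints of an edge from the other vertices. At least four facets of the face contain the first endpoint, and some further facet contains the second. Each of these has vertices on both sides of the hyperplane, so the section has at least five facets. By Result A.2, it may now be assumed that $Q$ is three-dimensional and is not a tetrahedron.

Two classical facts about quadrics in projective three-space are needed. Every line on a quadric of rank three passes through its unique singular point. The lines on a quadric of rank four fall into two families, and distinct lines in the same family are disjoint.

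*Case 1: some vertex $a$ lies on at least four edges.* Let $b$ be adjacent to $a$, and strictly separate $\{a,b\}$ from the other vertices by a plane. In cyclic order, the plane cuts the edges at $a$ other than $ab$ (at least three), followed by the edges at $b$ other than $ab$ (at least two). Apply Lemma 4.1 with $\Gamma_1,\Gamma_2,\Gamma_3$ at $a$ and $\Gamma_4$ at $b$.

The resulting form $h$ satisfies $h(a,w)=0$ for all $w\in\Gamma_1\cup\Gamma_2\cup\Gamma_3$. Three edges at a vertex are never coplanar, so these vectors span $\mathbb R^4$. Thus $h$ has rank three and $a$ is its singular point. The line containing $\Gamma_4$ then passes through both $a$ and $b$, which contradicts $\Gamma_4\ne ab$.

*Case 2: every vertex lies on three edges.* As $Q$ is not a tetrahedron, Euler's formula implies that some facet has at least four vertices. Let $a_1,a_2,a_3$ be consecutive vertices of this facet. Choose an affine function that is positive at these three and negative at the other vertices of the facet. Subtracting a large multiple of the affine function that measures distance from the facet plane on $Q$ makes it negative at all remaining vertices.

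The zero plane of this function cuts exactly five edges: two at $a_1$, one at $a_2$, and two at $a_3$. By Lemma 4.1, their lines lie on a quadric of rank three or four. Rank three is impossible, because two of the lines meet only at $a_1$ and two meet only at $a_3$. Cyclically consecutive edges lie in a common facet, so their lines meet projectively. In rank four, the lines would have to alternate between two families around a cycle of length five, which is also impossible. ∎

### 4.2. The best attainable factor

**Theorem 4.2.** *Let $r(v^*)=0$, and let the second derivatives of $f$ and $c$ be Lipschitz continuous near $x^*$. Then one of the following cases holds.*

(A): *The critical cone satisfies (4.1), as it does whenever $|\mathcal A_0|\le4$. If Assumption 2.1 holds, then some constant modification $E$ gives local convergence with $\delta_{k+3}=O(\delta_k^{1+\gamma})$.*

(B): *The critical cone violates (4.1). For every $\theta\in(0,1)$, a term $\frac12(x-x^*)^TR(x-x^*)$ may be added to $f$ so that Assumption 2.1 holds and every continuous convexification has a local factor greater than $\theta$.*

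**Proof.** In case (A), $H_*-tI$ is copositive on $\mathcal C$ for some $t>0$. By Theorem 4.1, the restriction of $H_*$ to $\operatorname{span}\mathcal C$ is the sum of a positive-definite form and an element of $\mathcal N(\mathcal C)$. Any positive-definite extension $P$ of the first term to $\mathbb R^n$ satisfies (3.5), and Corollary 3.1 applies.

In case (B), there is a copositive form $h_0\notin\mathcal P+\mathcal N(\mathcal C)$. By Result A.1, the set of $b\in\mathcal P$ for which $h_0-b$ is copositive is compact. Subtract an element of maximal trace from $h_0$, and call the result $h$. Then $h$ is copositive and $h\notin\mathcal N(\mathcal C)$. Moreover, no nonzero element of $\mathcal P$ can be subtracted from $h$ without losing copositivity.

The added term leaves $\mathcal Y$ and $\mathcal C$ unchanged. For $t>0$, choose $R$ so that $H_*$ restricts to $h_t(u,w)=h(u,w)+t\,u^Tw$. Then Assumption 2.1 holds. Suppose that every $t>0$ admits a continuous convexification with local factor at most $\theta$, and let $b_t$ be the restriction of its limit $\widehat H_*$. By Theorem 3.1,

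$$b_t(u,w)-h_t(u,w)\le\theta\sqrt{b_t(u)\,b_t(w)}\quad\text{for all }u,w\in\mathcal C.\tag{4.2}$$

The choice $u=w$ shows that $h_t-(1-\theta)b_t$ is copositive. By Result A.1, $b_t$ is bounded as $t\to0$. If $b$ is a limit point, then $b\in\mathcal P$ and $h-(1-\theta)b$ is copositive, so $b=0$. Taking the limit in (4.2) gives $h\in\mathcal N(\mathcal C)$, which is a contradiction. ∎

Up to linear isomorphism, every polyhedral cone $\{u:Au\ge0\}$ occurs as a critical cone. It suffices to take $f=0$, $x=(x',x'')$, $c(x)=A(x'-\bar x)-x''$ and $v^*=(\bar x,0,0)$, where $\bar x>0$.

### 4.3. An example with five bounds

Let $H_0$ be Horn's copositive matrix of order five [12]. Its $(i,j)$ element is $-1$ if $j\equiv i\pm1\pmod5$, and $1$ otherwise. For $t>0$, consider

$$\underset{x\in\mathbb R^5}{\text{minimize}}\ \tfrac12x^T(H_0+tI)x\quad\text{subject to}\quad x\ge0.\tag{4.3}$$

Assumption 2.1 holds at $x^*=0$ with $\mathcal C=\mathbb R^5_+$. Any convexification computed only from the Hessian and a correctly identified active set is constant near $x^*$, and hence continuous.

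**Proposition 4.1.** *Let $\omega=\cos(\pi/5)$. If $0<t<\sqrt5-2$, then every continuous convexification for (4.3) has a local factor of at least*

$$\frac{1-\omega-\omega t}{1-\omega+t}>0.$$

*If $t>\sqrt5-2$, then (3.5) has a positive-definite solution.*

**Proof.** Assume that $\rho<1$, since otherwise the bound is trivial. Let $a$ and $b$ be the averages of the elements $G_{ii}$ and $G_{i,i+1}$, with indices taken modulo five. The least eigenvalue of the adjacency matrix of the five-cycle is $-2\omega$, so $G\succeq0$ implies $b\ge-\omega a$.

Apply (3.1) to $u=w=e_i+e_{i+1}$, and then to $u=e_i$, $w=e_{i+1}$. Averaging over $i$ gives

$$(1-\rho)(a+b)\le t,\qquad b+1\le\rho a.$$

Hence $(1-\rho)(1-\omega)a\le t$ and $1\le(\rho+\omega)a$. Eliminating $a$ gives the bound, which is positive for $t<1/\omega-1=\sqrt5-2$.

For $t>\sqrt5-2$, define $P$ by adding $(t-\sqrt5+2)I$ to the positive-semidefinite matrix with elements $\cos(4\pi(i-j)/5)/\omega$. Every element of $H_0+tI-P$ is nonnegative. ∎

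For $t=0.01$ the lower bound exceeds $0.9$. The threshold corresponds to the familiar value $\sqrt5$ of the theta bound for the five-cycle (see de Klerk and Pasechnik [2]).

## 5. A Rank-One Correction

By Theorem 4.2, a convexification that is superlinear under Assumption 2.1 alone must sometimes be discontinuous. The one defined below follows the principle of Dennis and Moré [3] that an approximate Hessian need only be accurate along the step. The active components of the ideal step $x^*-x$ are known in advance, because $[x^*]_{\mathcal A}=0$.

The active set is estimated as in Facchinei, Fischer and Kanzow [6].

**Algorithm 1** Convexification at $v=(x,y)$.

1. Set $\epsilon=r(x,y)^{1/2}$ and $\mathcal A_\epsilon=\{i:x_i\le\epsilon\}$.
2. Let $D$ be diagonal, with $D_{ii}=1$ if $i\in\mathcal A_\epsilon$ and $D_{ii}=0$ otherwise.
3. Set $a_i=x_i$ if $i\in\mathcal A_\epsilon$ and $[z(x,y)]_i\le\epsilon$. Otherwise set $a_i=0$.
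4. Set $\Pi=D-aa^T/\|a\|^2$, or $\Pi=D$ if $a=0$.
5. Find the least $\sigma\in\{1,2,4,\dots\}$ such that $H+\sigma\Pi+J^TJ/\mu\succeq\sigma^{-1}I$.
6. Return $\widehat H=H+\sigma\Pi$.

The matrix $\Pi$ is an orthogonal projector. If $a\ne0$, then $\widehat H$ is the symmetric rank-one update of $H+\sigma D$ that enforces $\widehat Ha=Ha$.

**Theorem 5.1.** *Under Assumption 2.1, Algorithm 1 defines a convexification near $v^*$, with $\sigma$ bounded. Every sequence started sufficiently near $v^*$ converges to some $v_\infty\in\{x^*\}\times\mathcal Y$, and*

$$\|v_{k+1}-v_\infty\|=O(\|v_k-v_\infty\|^{1+\gamma}).$$

**Proof.** By (2.1), $\delta=o(\epsilon)$ and $\epsilon\to0$ as $v\to v^*$. It follows that near $v^*$, $\mathcal A_\epsilon=\mathcal A$ and the nonnegative vector $a$ is supported in $\mathcal A_0$. The matrices $\Pi$ formed from this $D$ and all such vectors $a$ make up a compact set.

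There is a power of two, $\bar\sigma$, such that every $\Pi$ in this set satisfies

$$H_*+\bar\sigma(\Pi+J_*^TJ_*)\succeq(2/\bar\sigma)I.$$

If not, a limit of unit vectors that violate these inequalities as $\bar\sigma\to\infty$ gives a unit vector $w$, and a matrix $\Pi$ in the set, with

$$w^TH_*w\le0,\qquad J_*w=0,\qquad \Pi w=0.$$

The last equation makes $Dw$ a multiple of the corresponding vector $a$. Thus $w$ or $-w$ lies in $\mathcal C$, contrary to Assumption 2.1.

Near $v^*$ it holds that $1/\mu\ge\bar\sigma$. The continuity of $H$ and $J$ then implies that Step 5 terminates with $\sigma\le\bar\sigma$. Hence (2.2) holds.

As $Ds=Dx$ and $a^Ts=\|a\|^2$, it follows that

$$Es=\sigma(Dx-a)\ge0.$$

This vector is supported on indices $i\in\mathcal A$ with $[z(x,y)]_i>\epsilon$. For these indices, $\bar z_i\ge\epsilon-O(\delta)>0$, and (2.6) implies that $w_i=0$ for all $w\in\mathcal C$. The linear term in (2.4) is therefore zero on $\mathcal C$, and $u=0$.

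Lemma 2.1(iv) gives $\delta^+=O(\delta^{1+\gamma})$. Lemma 2.2 now gives convergence, with $\|v_{k+1}-v_\infty\|=O(\delta_{k+1})$. The result follows because $\delta_k=O(\|v_k-v_\infty\|)$. ∎

The last result concerns the primal-dual augmented Lagrangian used as the merit function in [8, 9]. With multiplier estimate $y$, penalty parameter $\mu$, and a fixed $\nu\ge0$, this function is

$$M(x',y')=f(x')-c(x')^Ty+\frac1{2\mu}\|c(x')\|^2+\frac\nu{2\mu}\|c(x')+\mu(y'-y)\|^2.$$

**Theorem 5.2.** *Let Assumption 2.1 hold, and let $0<\gamma\le1$ and $0<\gamma_s<\frac12$. For $v$ sufficiently near $v^*$, the step $d=v^+-v$ computed with Algorithm 1 satisfies*

$$M(v+d)-M(v)\le\gamma_s\nabla M(v)^Td\le0.$$

**Proof.** Write $d=(p,q)$ and $z=z(x,y)$. The identity $c+Jp=-\mu q$ gives

$$\nabla M(v)^Td=z^Tp+\frac1\mu c^TJp-\frac\nu\mu\|c\|^2.$$

Define $\chi=p^T(\widehat H+J^TJ/\mu)p+\nu\|c\|^2/\mu$, so that $\chi\ge\|p\|^2/\bar\sigma$. By (2.3),

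$$\nabla M(v)^Td+\chi=p^Tz^+=-x^Tz^+\le0.\tag{5.1}$$

Next, $c(x+p)=-\mu q+b$, where $b=O(\|p\|^2)$. Lemma 2.1(i) and the bound $\delta=O(\mu)$ imply that $\|p\|^3$, $q^Tb$ and $\|b\|^2/\mu$ are all $O(\delta)\|p\|^2$. A second-order expansion of $f-c^Ty$ therefore gives

$$\begin{aligned}M(v+d)-M(v)&=z^Tp+\tfrac12p^THp+\tfrac12\mu\|q\|^2-\frac{1+\nu}{2\mu}\|c\|^2+O(\delta)\|p\|^2\\&=\nabla M(v)^Td+\tfrac12\chi-\tfrac12p^TEp+O(\delta)\|p\|^2.\end{aligned}$$

As $E\succeq0$, it follows from (5.1) that

$$M(v+d)-M(v)-\gamma_s\nabla M(v)^Td\le\big(\gamma_s-\tfrac12+O(\delta)\big)\chi.$$

The right-hand side is nonpositive near $v^*$. ∎

## 6. Conclusions

Under the second-order sufficient condition, a continuous convexification can be guaranteed to preserve superlinear convergence only on the critical cones described by (4.1). On every other cone, there are problems for which all continuous convexifications are arbitrarily slow in the worst case. This occurs already for a quadratic objective with five nonnegative variables, so some discontinuous device, such as the local descent direction of [8], is unavoidable in general. The device need not involve a second subproblem: a rank-one term in the convex QP gives order $1+\gamma$ without a constraint qualification or strict complementarity.

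All the results are local. Far from a solution, Step 5 of Algorithm 1 may have no admissible $\sigma$, and an implementation would have to revert to a conventional convexification. The global analysis and numerical performance of such a combination have not been considered.

## References

[1] K. M. Anstreicher and S. Burer. Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Program.*, 124:33–43, 2010.

[2] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM J. Optim.*, 12(4):875–892, 2002.

[3] J. E. Dennis, Jr. and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28:549–560, 1974.

[4] P. H. Diananda. On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.*, 58:17–25, 1962.

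[5] M. Diehl, F. Jarre, and C. H. Vogelbusch. Loss of superlinear convergence for an SQP-type method with conic constraints. *SIAM J. Optim.*, 16(4):1201–1210, 2006.

[6] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.*, 9(1):14–32, 1998.

[7] D. Fernández and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. *Math. Program.*, 125:47–73, 2010.

[8] P. E. Gill, V. Kungurtsev, and D. P. Robinson. A globally convergent stabilized SQP method: Superlinear convergence. Report CCoM-14-1, University of California, San Diego, June 2014.

[9] P. E. Gill and D. P. Robinson. A globally convergent stabilized SQP method. *SIAM J. Optim.*, 23(4):1983–2010, 2013.

[10] P. E. Gill and E. Wong. Convexification schemes for SQP methods. Report CCoM-14-06, University of California, San Diego, 2014.

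[11] W. W. Hager. Stabilized sequential quadratic programming. *Comput. Optim. Appl.*, 12:253–273, 1999.

[12] M. Hall, Jr. and M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.*, 59:329–339, 1963.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[14] A. F. Izmailov and M. V. Solodov. Stabilized SQP revisited. *Math. Program.*, 133:93–120, 2012.

[15] F. Messerer, K. Baumgärtner, and M. Diehl. Survey of sequential convex programming and generalized Gauss-Newton methods. *ESAIM Proc. Surveys*, 71:64–88, 2021.

[16] M. Nishijima and K. Nakata. Generalizations of doubly nonnegative cones and their comparison. arXiv:2204.12119, 2022.

[17] A. Seeger and D. Sossa. Cone-constrained singular value problems. *J. Convex Anal.*, 30, 2023.

[18] S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.*, 11(3):253–275, 1998.

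[19] S. J. Wright. An algorithm for degenerate nonlinear programming with rapid local convergence. *SIAM J. Optim.*, 15(3):673–696, 2005.

[20] Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.

## A. Properties of Copositive Forms

In this appendix, $K$ is a polyhedral cone and $V=\operatorname{span}K$.

**Result A.1.** *If $h_j$ and $h_j'$ are copositive and $\{h_j+h_j'\}$ is bounded, then $\{h_j\}$ and $\{h_j'\}$ are bounded. Consequently, the sum of two closed cones of copositive forms is closed.*

**Proof.** Consider the integral of $h(u)$ over $\{u\in K:\|u\|\le1\}$ with respect to Lebesgue measure on $V$. It is a linear function of $h$. It is positive for every nonzero copositive $h$, because $K$ has nonempty interior in $V$. By compactness, it is bounded below on the copositive cone by a positive multiple of $\|h\|$. This proves the first assertion, and the second follows by passing to convergent subsequences. ∎

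**Result A.2.** *Let $K$ be a Diananda cone, and let $S$ be a subspace spanned by $K\cap S$. Every form on $S$ that is copositive on $K\cap S$ is the sum of a positive-semidefinite form and the restriction of an element of $\mathcal N(K)$. In particular, $K\cap S$ is a Diananda cone.*

**Proof.** Suppose first that $h$ is strictly copositive on $K\cap S$, and extend it arbitrarily to $V$. The unit vectors $u\in K$ with $h(u)\le0$ form a compact set that does not meet $S$. Hence $h(u)+\tau\operatorname{dist}(u,S)^2$ is copositive on $K$ for large $\tau$. Decomposing this form and restricting it to $S$ gives the required sum.

The restrictions of the elements of $\mathcal N(K)$ form a finitely generated, and hence closed, subcone of $\mathcal N(K\cap S)$. By Result A.1, the set of sums in question is closed. The result follows because every copositive form is a limit of strictly copositive forms. ∎
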